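\documentclass[a4paper,10pt]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\dk}{d_{\mathrm{K}}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title[Bell-shaped laws and the mean excess plot]{\sc The minimax rate for bell-shaped laws and goodness of fit by the mean excess plot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A density is bell-shaped if its $k$-th derivative changes sign exactly $k$ times for every $k$. This nonparametric class contains the generalized hyperbolic laws, the stable laws and most other usual models for financial returns. We prove that the whole class can be estimated at a nearly parametric rate. The minimax risk in total variation is of exact order $\sqrt{(L/n)\log(en/L)}$, where $L$ measures the number of scales on which the law lives. The rate is attained, without knowledge of $L$, through a distribution-free statistic of the mean excess plot of the residuals. The same statistic gives finite-sample confidence regions of optimal size and a goodness of fit test for any bell-shaped model. We also prove that the mean excess function of a bell-shaped law has at most one turning point. Thus the form of the plot cannot single out a family, whereas a close agreement of the plot with a model certifies that model in total variation. The main tool is a universal bound on the derivatives of bell-shaped densities.

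\medskip
\noindent{\bf Keywords}: Mean excess function, Bell-shaped densities, Generalized hyperbolic distributions, Shape constraints, Minimax rates, Confidence regions, Goodness of fit.
\end{abstract}
\maketitle

\section{Introduction}

Consider a real random variable $X$ with distribution function $F$, survival function $\bar F=1-F$ and upper endpoint $x_F$. When $\E|X|<\infty$, put $\pi_F(u)=\E(X-u)_+$. The mean excess function is
\[
e(u)=e_F(u)=\E(X-u\mid X>u)=\pi_F(u)/\bar F(u),\qquad u<x_F .
\]
Given independent copies $X_1,\dots,X_n$ of $X$, with order statistics $X_{1,n}\le\dots\le X_{n,n}$, we write $\bar F_n$, $\pi_n$ and $e_n$ for the same functions computed from the empirical law, with $e_n(u)=0$ for $u\ge X_{n,n}$. Limit theorems and asymptotic bands for $e_n$ are due to Yang \cite{yang}, Hall and Wellner \cite{HW}, Cs\"org\H{o} and Zitikis \cite{CZ} and, for high thresholds, Das and Ghosh \cite{DG}.

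Lo, Ba, Deme and Seck \cite{LBDS} use $e_n$ as a graphical goodness of fit test. They draw templates of the mean excess function for generalized hyperbolic (\textit{Gh}) laws and compare them with the plots of Dow Jones returns. They retain the Student and normal inverse Gaussian (NIG) models because these templates, like the data, first fall and then rise.

What does such an agreement prove about the law of the data? The natural way to measure the fit is the total variation distance $\tv(F,G)=\sup_B|F(B)-G(B)|$, which bounds the error made on every event. Without an assumption on $F$, the agreement proves nothing in this distance. If $G$ has density $g$, the law with density $g\,(1+\cos 2\pi NG)$ stays at distance $1/\pi$ from $G$, while its mean excess function tends to $e_G$ as $N\to\infty$. We show that one qualitative assumption, shared by the competing models, changes the answer completely.

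A smooth density is \emph{bell-shaped} if its $k$-th derivative changes sign exactly $k$ times for every $k\ge0$. We denote by $\B$ the class of continuous laws whose convolutions with Gaussian densities are all bell-shaped. It contains every law with a bell-shaped density, and we call its members bell-shaped too. By the theorem of Kwa\'snicki \cite{K} and Kwa\'snicki and Simon \cite[Corollary 1.9]{KS}, $\B$ consists exactly of the continuous laws of the variables
\begin{equation}\label{rep}
X=b+\sigma\zeta+\sum_{j\ge1}a_j(E_j-1)+AE_0 ,\qquad \sum_j a_j^2<\infty .
\end{equation}
Here $b,\sigma,a_j$ are real constants, $\zeta$ is standard normal, the $E_j$ are standard exponential, $A$ is an \emph{arbitrary} real random variable, and all these variables are independent. The class $\B$ contains all nondegenerate extended generalized gamma convolutions \cite[Corollary 1.2]{K}. Hence it contains the \textit{Gh} laws and their limits \cite{halgreen,bondesson}, as well as the stable, CGMY (with $Y\ge0$), Meixner, logistic, gamma, lognormal and Pareto laws.

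For $L\ge1$, let $\B(L)$ be the set of $F\in\B$ such that
\begin{equation}\label{defL}
\E|X_1-X_2|^{1/L}\times\E|X_1-X_2|^{-1/L}\le4 .
\end{equation}
Thus $L$ bounds the spread of $\log|X_1-X_2|$. These sets are affine invariant, and they increase with $L$. By Jensen's inequality, a law of $\B$ belongs to one of them as soon as $F$ is H\"older continuous and has a moment of some positive order. This covers all the families named above. Put
\[
r_n(L)=\sqrt{\frac Ln\,\log\frac{en}{L}},\qquad 1\le L\le n .
\]
Our main result (\textbf{Theorems \ref{theo3}} and \textbf{\ref{theo4}}) is that, for absolute constants $c,C,L_0$ and all $L_0\le L\le n$,
\[
c\,r_n(L)\le\inf_{\hat F}\sup_{F\in\B(L)}\E\,\tv(\hat F,F)\le C\,r_n(L).
\]
Replacing the five parameters of the \textit{Gh} family by the whole of $\B(L)$ therefore costs only a factor $\sqrt{\log n}$. The upper bound comes from a distribution-free test on the mean excess plot of the residuals. With the prescribed confidence, \emph{every} bell-shaped model which passes this test is within a constant times $r_n(L)$ of the true law. For the raw plot used in \cite{LBDS} we obtain a similar guarantee at the rate $n^{-1/2}\log^3n$ (\textbf{Theorem \ref{theo5}}). The mere form of the plot says much less, since falling and then rising is the only way in which $e$ can fail to be monotone in $\B$ (\textbf{Theorem \ref{theo1}}).

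The usual shape constraints lead to polynomially slower rates: $n^{-1/3}$ for monotone or unimodal densities \cite{birge}, $n^{-2/5}$ for log-concave, $s$-concave or piecewise convex-concave ones \cite{KiS,DW,BHM}, and $n^{-k/(2k+1)}$ for $k$-monotone ones \cite{GW}. Nearly parametric rates are known for mixtures of one fixed analytic kernel; see \cite{GV,kim} for the Gaussian kernel and the entropy bounds of \cite{GLW} for the exponential one. In \eqref{rep} the kernel is itself unknown and has infinitely many parameters, and the density may be unbounded or non-analytic. We know of no earlier statistical theory for $\B$. The step which makes one possible is the inequality
\[
\inf_{x_0}\int|x-x_0|^D\,|f^{(D)}(x)|\,dx\le K^D D!\,,
\]
valid for every bell-shaped density and every $D\ge1$, with an absolute constant $K$ (\textbf{Theorem \ref{theo2}}). The subsequent passage from piecewise polynomial approximation to total variation follows Yatracos \cite{yatracos} and Chan, Diakonikolas, Servedio and Sun \cite{CDSS}.

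\textsc{Section} \ref{sec2} treats the shape of $e$, and \textsc{Section} \ref{sec3} the derivatives of the density. Confidence regions and the minimax rate are the subject of \textsc{Section} \ref{sec4}. We return to \textit{Gh} models and graphical tests in \textsc{Section} \ref{sec5}. A conclusion and an appendix with the remaining proofs follow.

Throughout, $c$ and $C$ are positive constants which may change from line to line. They are absolute unless we say otherwise. We identify a law with its distribution function, write $f,g$ for the densities of $F,G$, and put $\hat f(\xi)=\int e^{i\xi x}f(x)dx$ and $\dk(F,G)=\sup|F-G|$.

\section{Shape of $\boldsymbol{e(u)}$}\label{sec2}

\begin{theorem}\label{theo1}
Let $F\in\B$ have a finite mean. There is $u^*\in(-\infty,x_F]$ such that $e$ is nonincreasing on $(-\infty,u^*)$ and nondecreasing on $[u^*,x_F)$.
\end{theorem}

\noindent\textbf{Proof}. We use Schoenberg's variation diminishing argument, as in \cite[Section 4]{K}. Fix $t>0$. For an integrable variable $Y$, put
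\[
\Phi_Y(u)=\E(Y-u)_+-t\,\PP(Y>u).
\]
Say that $Y$ has property (P) if $\Phi_Y$ does not take the strict signs $-,+,-$ at any three points $u_1<u_2<u_3$.

Take first $Y=AE_0$. On $(-\infty,0)$ its density is nondecreasing, so $\Phi_Y$ is convex there. On $[0,\infty)$ the function
\[
e^{u/t}\Phi_Y(u)=\E\big[(A-t)\,e^{u(A-t)/(At)}\,\I_{[A>0]}\big]
\]
is nondecreasing. Finally $\Phi_Y(0-)\le\Phi_Y(0)$. Hence $\{\Phi_Y<0\}$ is an interval, and (P) holds.

Next let $E$ be standard exponential and independent of $Y$. For $a>0$,
\[
a\,e^{u/a}\,\Phi_{Y+aE}(u)=\int_{-\infty}^ue^{y/a}\Phi_Y(y)\,dy .
\]
Signs $-,+,-$ at $u_1,u_2,u_3$ force the same signs on the integrals over $(-\infty,u_1)$, $(u_1,u_2)$ and $(u_2,u_3)$. So (P) passes from $Y$ to $Y+aE$. The same holds for $a<0$, by integrating from $+\infty$.

The first three terms of \eqref{rep} form a weak limit of shifted finite sums of such variables $aE$, with bounded second moments. By uniform integrability and the continuity of $F$, the function $\Phi_X$ is a pointwise limit of functions without the pattern $-,+,-$. Thus $X$ has (P). As $\Phi_X=\bar F\,(e-t)$ on $(-\infty,x_F)$ and $t$ is arbitrary, we get $e(u_2)\le\max(e(u_1),e(u_3))$ whenever $u_1<u_2<u_3<x_F$. Since $e$ is continuous and $e(-\infty)=\infty$, the theorem follows.\hfill$\square$

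\section{Derivatives of bell-shaped densities}\label{sec3}

Derivatives are taken here in the sense of distributions.

\begin{theorem}\label{theo2}
There is an absolute constant $K$ with the following property. For every $F\in\B$ and every integer $D\ge1$, there is $x_0\in\R$ such that $f^{(D)}$ is a locally finite signed measure on $\R\setminus\{x_0\}$ and
\begin{equation}\label{key}
\int_{\R\setminus\{x_0\}}|x-x_0|^D\,|f^{(D)}|(dx)\le K^DD!\,.
\end{equation}
\end{theorem}

The factor $D!$ cannot be reduced, since $\int(x-x_0)^Df^{(D)}(x)dx=(-1)^DD!$ for any density in the Schwartz class. The point $x_0$ may depend on $D$.

The proof requires some notation and a lemma. For a random variable $Y$, let $\nu_k(Y)$ be the distribution $(x^k\PP_Y)^{(k)}/k!$. Its total variation norm is
\[
N_k(Y)=\frac1{k!}\sup\big\{|\E\,Y^k\varphi^{(k)}(Y)|:\ \varphi\in C_c^\infty(\R),\ |\varphi|\le1\big\}\in[0,\infty].
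\]
This formula shows that $N_k(\theta Y)\le N_k(Y)$ for all real $\theta$, and that any bound on $N_k$ is preserved by mixing laws. If $Y$ has all moments and characteristic function $\psi$, the Fourier transform of $\nu_k(Y)$ is $(-\xi)^k\psi^{(k)}(\xi)/k!$. For two such variables, independent and with $N_0,\dots,N_k$ finite, Leibniz's rule gives $\nu_k(Y+Y')=\sum_i\nu_i(Y)*\nu_{k-i}(Y')$. Hence
\begin{equation}\label{conv}
N_k(Y+Y')\le\sum_{i=0}^kN_i(Y)\,N_{k-i}(Y').
\end{equation}

\begin{lemma}\label{lem1}
Let $0\le k<m$ be integers.
\begin{enumerate}
\item[(a)] If $Q$ has the gamma density $\gamma(x)=x^me^{-x}/m!$, $x>0$, then $N_k(Q)\le8^m$.
\item[(b)] If $V=\sigma\zeta+\sum_ja_j(E_j-1)$ and $m\sup_ja_j^2\le\Var V<\infty$, then $N_k(V)\le C^m$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem1}}. (a) We have $(x^k\gamma)^{(k)}/k!=\gamma(x)\sum_{i=0}^k\binom{m+k}{k-i}(-x)^i/i!$. Therefore
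\[
N_k(Q)\le\sum_{i=0}^k\binom{m+k}{k-i}\binom{m+i}{i}=2^k\binom{m+k}{k}\le8^m .
\]

(b) The case $V=0$ is trivial. Otherwise we rescale so that $\Var V=m$, and then $|a_j|\le1$ for all $j$. The characteristic function
\[
\psi(z)=e^{-\sigma^2z^2/2}\prod_j\frac{e^{-ia_jz}}{1-ia_jz}
\]
is holomorphic for $|\operatorname{Im}z|<1$. Let $z=\xi+i\eta$ with $|\eta|\le1/2$, and let $|a|\le1$. Then
\[
\Big|\frac{e^{-iaz}}{1-iaz}\Big|=\frac{e^{a\eta}}{1+a\eta}\Big(1+\frac{a^2\xi^2}{(1+a\eta)^2}\Big)^{-1/2}\le\Big[e^{1/4}\big(1+\xi^2/4\big)^{-1/2}\Big]^{a^2},
\]
because $e^t/(1+t)\le e^{t^2}$ for $|t|\le1/2$ and $1+a^2y\ge(1+y)^{a^2}$ for $y\ge0$. The Gaussian factor obeys the same bound with exponent $\sigma^2$. The exponents add up to $m$, so
\[
|\psi(z)|\le e^{m/4}(1+\xi^2/4)^{-m/2}.
\]
Cauchy's estimates on discs of radius $1/2$ give $|\psi^{(l)}(\xi)|/l!\le C^m(1+|\xi|)^{-m}$ for $l\le m$ and real $\xi$. Thus $w(\xi)=(-\xi)^k\psi^{(k)}(\xi)/k!$ satisfies $|w|+|w'|\le C^m(1+|\xi|)^{-1}$. By Plancherel's theorem and the Cauchy--Schwarz inequality, $w$ is the Fourier transform of a function whose $L^1$ norm is at most $C(\|w\|_2+\|w'\|_2)\le C^m$.\hfill$\square$

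\bigskip
\noindent\textbf{Proof of Theorem \ref{theo2}}. We split $X$ into a scale mixture of one gamma law and a part to which Lemma \ref{lem1}(b) applies. Put $m=D+1$. Order the coefficients in \eqref{rep} so that $|a_1|\ge|a_2|\ge\cdots$, with zeros at the end if only finitely many are nonzero. Define
\[
a_j'=|a_m|\operatorname{sign}(a_j)\quad(j\le m),\qquad a_j'=a_j\quad(j>m).
\]
For $j\le m$ and $a_j\ne0$ we have
\[
\frac1{1-ia_j\xi}=\frac1{1-ia_j'\xi}\Big(\frac{a_j'}{a_j}+\frac{1-a_j'/a_j}{1-ia_j\xi}\Big).
\]
So $a_jE_j$ has the law of $a_j'E_j+\epsilon_ja_jE_j'$, where $\epsilon_j$ is Bernoulli, $E_j'$ is standard exponential, and all variables are independent. This is trivially true also if $a_j=0$. Put $x_0=b-\sum_{j\le m}(a_j-a_j')$. Then $X-x_0$ has the law of $V+W$, where
\[
V=\sigma\zeta+\sum_{j\ge1}a_j'(E_j-1),\qquad W=AE_0+\sum_{j\le m}\epsilon_ja_jE_j'.
\]
The largest value of $|a_j'|$ occurs at least $m$ times, so Lemma \ref{lem1}(b) applies to $V$. The sum $Q=E_0+E_1'+\dots+E_m'$ has the law in Lemma \ref{lem1}(a), and it is independent of $(E_0,E_1',\dots,E_m')/Q$. Hence $W=\Theta Q$, with $V$, $\Theta$ and $Q$ independent. Conditioning on $\Theta$ and using \eqref{conv}, we get
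\[
N_k(X-x_0)\le\sup_\theta N_k(V+\theta Q)\le m\,8^mC^m,\qquad 0\le k\le D .
\]
Translate so that $x_0=0$. Leibniz's rule reads $(x^kf)^{(k)}/k!=\sum_i\binom ki x^if^{(i)}/i!$. Binomial inversion gives
\[
\frac{x^Df^{(D)}}{D!}=\sum_{k=0}^D(-1)^{D-k}\binom Dk\nu_k(X).
\]
The right side is a measure of norm at most $2^Dm\,8^mC^m\le K^D$.\hfill$\square$

\bigskip
We deduce that the distance between two bell-shaped laws is almost attained on a union of few intervals, with good control of the mass they carry.

\begin{lemma}\label{lem2}
Let $F\in\B(L)$, $G\in\B$, and let $D\ge1$ be an integer. There are disjoint sets $R_1,\dots,R_D$, with union $R$, such that
\[
\tv(F,G)\le F(R)-G(R)+C2^{-D}\qquad\text{and}\qquad F(R_i)\le C2^{-i}.
\]
Each $R_i$ is a union of at most $CiLD$ intervals, and $R$ is a union of at most $CLD^2$ intervals.
\end{lemma}

\noindent\textbf{Proof}. Let $x_0$ be given by Theorem \ref{theo2} for $F$, and put $q=1+1/(2K)$. The points $x_0\pm q^j$, $j\in\mathbb Z$, cut $\R\setminus\{x_0\}$ into cells. On each cell $J$, Taylor's formula gives a polynomial $p_F$ of degree less than $D$ with
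\[
\int_J|f-p_F|\le\frac{|J|^D}{D!}\,|f^{(D)}|(J)\le\frac{(q-1)^D}{D!}\int_J|x-x_0|^D|f^{(D)}|(dx).
\]
By \eqref{key}, the piecewise polynomial $p_F$ satisfies $\|f-p_F\|_1\le2^{-D}$. Construct $y_0$ and $p_G$ from $G$ in the same way.

By \eqref{defL} we may choose the unit of length so that $\E|X_1-X_2|^{\pm1/L}\le2$. Let $x_*$ be a median of $F$. For all $t>0$ and $y\in\R$,
\begin{align*}
\PP(|X-x_*|>t)&\le2\,\PP(|X_1-X_2|>t)\le4t^{-1/L},\\
\PP(|X-y|<t/2)^2&\le\PP(|X_1-X_2|<t)\le2t^{1/L}.
\end{align*}
Put $\Omega_0=\emptyset$ and, for $i\ge1$,
\[
\Omega_i=\big\{x:\ |x-x_*|\le2^{iL},\ \ |x-x_0|\ge4^{-iL}/2,\ \ |x-y_0|\ge4^{-iL}/2\big\}.
\]
Then $F(\Omega_i^c)\le7\cdot2^{-i}$. For $x,x'\in\Omega_i$, the ratios $|x-x_0|/|x'-x_0|$ and $|x-y_0|/|x'-y_0|$ are at most $1+4\cdot8^{iL}$. So $\Omega_i$ meets at most $CiL$ cells of each of the two systems, wherever $x_0$ and $y_0$ are. Both $\Omega_i$ and $\Omega_i\setminus\Omega_{i-1}$ thus split into at most $CiL$ intervals on which $p_F-p_G$ is a polynomial of degree less than $D$.

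Set $R_i=\{p_F>p_G\}\cap(\Omega_i\setminus\Omega_{i-1})$. The bounds on $F(R_i)$ and on the numbers of intervals follow. Finally,
\begin{align*}
\tv(F,G)=\int(f-g)_+&\le F(\Omega_D^c)+\int_R(p_F-p_G)+2\cdot2^{-D}\\
&\le F(R)-G(R)+11\cdot2^{-D}.\tag*{$\square$}
\end{align*}

Since $F(R)-G(R)\le CLD^2\dk(F,G)$, the choice $D=\lceil\log_2(2/\dk(F,G))\rceil$ gives the following comparison.

\begin{corollary}\label{cor1}
If $F\neq G$ are in $\B$ and one of them is in $\B(L)$, then
\[
\tv(F,G)\le CL\,\dk(F,G)\log^2\big(e/\dk(F,G)\big).
\]
\end{corollary}

\section{Confidence regions and the minimax rate}\label{sec4}

Let $G$ be a continuous candidate law. Its residuals are $Z_i=-\log\bar G(X_i)$, with order statistics $0=Z_{0,n}\le Z_{1,n}\le\dots\le Z_{n,n}$. Their mean excess plot has the ordinates
\[
e_{k,n}(G)=\frac1k\sum_{j=1}^k(Z_{n-j+1,n}-Z_{n-k,n}),\qquad1\le k\le n .
\]
If $G$ is the true law, the residuals are standard exponential, and the plot should be flat at height $1$. Its weighted deviations from this height are $S_0=0$ and
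\[
S_k=k\,(e_{k,n}(G)-1)=\sum_{j=1}^k(Y_j-1),\quad\text{where}\quad Y_j=Y_j^G=j\,(Z_{n-j+1,n}-Z_{n-j,n}).
\]
We measure them at all dyadic scales by
\begin{equation}\label{defT}
T_n(G)=\max_{1\le2^j\le n}\bigg[\frac1{n2^j}\sum_{1\le l\le n/2^j}\big(S_{l2^j}-S_{(l-1)2^j}\big)^4\bigg]^{1/4},
\end{equation}
with $T_n(G)=\infty$ if some residual is infinite. This is a discrete form of a Besov norm of order $1/2$, which is finite on Brownian paths \cite{CKR}. Tests of exponentiality by the mean excess function are studied in \cite{BH}, and multiscale statistics of spacings in \cite{DuW}.

For the true law $F$, the $Y_j$ are independent and standard exponential \cite{renyi}. So the law of $T_n(F)$ depends only on $n$ and can be simulated. We check in \textsc{subsection} \ref{mom} that
\begin{equation}\label{T8}
\E\,T_n(F)^8\le C .
\end{equation}
For $0<\varepsilon<1$, the $(1-\varepsilon)$-quantile $\tau_{n,\varepsilon}$ of $T_n(F)$ is therefore at most $C\varepsilon^{-1/8}$. Define
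\[
\mathcal C_{n,\varepsilon}=\{G\in\B:\ T_n(G)\le\tau_{n,\varepsilon}\}.
\]
Let $\hat F_n\in\B$ satisfy $T_n(\hat F_n)\le1+\inf_{G\in\B}T_n(G)$. For a measurable choice, take the first suitable term of a fixed sequence which is $\tv$-dense in $\B$; this works because $T_n$ is continuous where it is finite. Neither $\mathcal C_{n,\varepsilon}$ nor $\hat F_n$ involves $L$ or a bandwidth.

\begin{theorem}\label{theo3}
Let $1\le L\le n$.
\begin{enumerate}
\item[(i)] For any $n$ distinct observations and any $F,G\in\B$, one of which is in $\B(L)$,
\[
\tv(F,G)\le C\max\big(1,T_n(F),T_n(G)\big)^2\,r_n(L).
\]
\item[(ii)] If the sample is drawn from $F\in\B$, then $\PP(F\in\mathcal C_{n,\varepsilon})\ge1-\varepsilon$. Almost surely on this event, every $G\in\mathcal C_{n,\varepsilon}$ satisfies
\[
\tv(F,G)\le C\varepsilon^{-1/4}r_n(L),
\]
provided that $F$ or $G$ is in $\B(L)$.
\item[(iii)] We have $\sup_{F\in\B(L)}\E\,\tv(\hat F_n,F)\le C\,r_n(L)$.
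\end{enumerate}
\end{theorem}

In (ii), the number $L$ can be computed from the fitted model $G$. The bell shape is then the only assumption on the unknown law.

\begin{theorem}\label{theo4}
There is an absolute constant $L_0$ such that, for $L_0\le L\le n$, every estimator $\hat F$ satisfies
\[
\sup_{F\in\B(L)}\E\,\tv(\hat F,F)\ge c\,r_n(L).
\]
\end{theorem}

The case $L=n$ shows that no rate holds uniformly over $\B$, so some condition like \eqref{defL} is necessary. Theorem \ref{theo4} is proved in \textsc{subsection} \ref{lower}.

Theorem \ref{theo3} rests on a deterministic lemma. Put $X_{0,n}=-\infty$, $I_0=(X_{n,n},\infty)$ and $I_k=(X_{n-k,n},X_{n-k+1,n}]$ for $1\le k\le n$. A \emph{run} is a set of consecutive integers.

\begin{lemma}\label{lem3}
Suppose that $T_n(G)\le\tau$, where $\tau\ge1$.
\begin{enumerate}
\item[(a)] If $B\subset\{1,\dots,n\}$ is a union of at most $d$ runs, then
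\[
\Big|\sum_{k\in B}(Y_k-1)\Big|\le C\tau\sqrt d\,(n|B|)^{1/4}.
\]
\item[(b)] We have $\displaystyle G(I_0)+\sum_{k=1}^n|G(I_k)-Y_k/n|\le C\tau^2/\sqrt n$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem3}}. (a) Take the runs disjoint, and split each into maximal blocks of the form $\{(l-1)2^j+1,\dots,l2^j\}$. A run contributes at most two blocks of each length. So there are at most $\min(2d,|B|2^{-j})$ blocks of length $2^j$. By H\"older's inequality and \eqref{defT}, the sum is at most
\[
\sum_{j\ge0}\min(2d,|B|2^{-j})^{3/4}\,\tau\,(n2^j)^{1/4}.
\]
Splitting this series at $2^j=|B|/d$ leaves two geometric sums, and (a) follows.

(b) Let $H(z)=n^{-1}\#\{i:Z_i>z\}$ for $z\ge0$. The interval $J_k=[Z_{n-k,n},Z_{n-k+1,n})$ has length $Y_k/k$, and $H=k/n$ on it. Thus $Y_k/n=\int_{J_k}H$, while $G(I_k)=\int_{J_k}e^{-z}dz$. Also $H=0$ beyond $Z_{n,n}$. The left side of (b) is therefore at most $\|\rho'\|_1$, the norm being taken on $(0,\infty)$, where
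\[
\rho(z)=\int_z^\infty H(y)\,dy-e^{-z}.
\]
Put $h=\rho+\rho'$, that is, $h(z)=\int_z^\infty H-H(z)$. Solving this differential equation gives $\|\rho\|_1\le|\rho(0)|+\|h\|_1$. Since $\rho(0)=S_n/n$,
\[
\|\rho'\|_1\le|S_n|/n+2\|h\|_1 .
\]
By (a), $|S_k|\le C\tau(nk)^{1/4}$ for all $k$. In particular $|S_n|/n\le C\tau/\sqrt n$. On $J_k$ the value of $nh$ lies between $S_{k-1}-1$ and $S_k$, and $h=0$ beyond $Z_{n,n}$. Hence
\[
\|h\|_1\le C\tau n^{-3/4}\sum_{k=1}^nk^{-3/4}Y_k .
\]
We group the indices dyadically and use $\sum_{k\le r}Y_k\le r+C\tau(nr)^{1/4}$. This gives
\[
\sum_{k=1}^nk^{-3/4}Y_k\le C\sum_{1\le 2^j\le n}2^{-3j/4}\big(2^j+\tau(n2^j)^{1/4}\big)\le C\tau n^{1/4},
\]
which proves (b).\hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{theo3}}. (i) By symmetry we may suppose that $F\in\B(L)$. Let $\tau=\max(1,T_n(F),T_n(G))$, which we may assume finite. Apply Lemma \ref{lem2} with $D=\lceil\log_2(2n/L)\rceil$, and let $d_i=CiLD$ bound the number of intervals of $R_i$. Put
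\[
B_i^-=\{k\ge1:I_k\subset R_i\},\qquad B_i^+=\{k\ge1:I_k\cap R_i\ne\emptyset\},\qquad p_i=|B_i^+|/n .
\]
Both sets are unions of at most $d_i$ runs, $|B_i^+\setminus B_i^-|\le2d_i$, and the sets $B_i^-$ are disjoint. Since the $Y_k$ are nonnegative, Lemma \ref{lem3}(b) gives
\[
F(R)\le\frac1n\sum_{i=1}^D\sum_{k\in B_i^+}Y_k^F+\frac{C\tau^2}{\sqrt n},\qquad
G(R)\ge\frac1n\sum_{i=1}^D\sum_{k\in B_i^-}Y_k^G-\frac{C\tau^2}{\sqrt n}.
\]
By Lemma \ref{lem3}(a), applied to both laws,
\begin{equation}\label{diff}
F(R)-G(R)\le\sum_{i=1}^D\Big(\frac{2d_i}n+C\tau\sqrt{\frac{d_i}n}\;p_i^{1/4}\Big)+\frac{C\tau^2}{\sqrt n}.
\end{equation}
The two parts of Lemma \ref{lem3}, applied to $F$ and $B_i^-$, also give
\[
|B_i^-|/n\le F(R_i)+C\tau^2/\sqrt n+C\tau\sqrt{d_i/n}.
\]
Moreover $|B_i^+\setminus B_i^-|/n\le\min(1,2d_i/n)\le\sqrt{2d_i/n}$. Hence
\[
p_i\le C2^{-i}+C\tau^2\sqrt{d_i/n}.
\]
Insert this in \eqref{diff} and write $x=L/n$. As $\sum_i\sqrt i\,2^{-i/4}<\infty$ and $d_i/n\le CD^2x$, we obtain
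\[
\tv(F,G)\le C\tau^2\Big(\sqrt{Dx}+D\,(D^2x)^{5/8}+D^3x+n^{-1/2}+2^{-D}\Big).
\]
Here $0<x\le1$ and $D\le C\log(e/x)$. So each of the last four terms is at most $C\sqrt x$, and (i) is proved.

(ii) The coverage holds by the definition of $\tau_{n,\varepsilon}$. The observations are almost surely distinct, so the rest follows from (i) and $\tau_{n,\varepsilon}\le C\varepsilon^{-1/8}$.

(iii) We have $T_n(\hat F_n)\le1+T_n(F)$. By (i), $\tv(\hat F_n,F)\le C(1+T_n(F))^2r_n(L)$. Take expectations and use \eqref{T8}.\hfill$\square$

\section{Applications}\label{sec5}

\subsection{Generalized hyperbolic models}
For $\delta>0$, the \textit{Gh} density is proportional to
\[
r^{\lambda-1/2}K_{\lambda-1/2}(\alpha r)\,e^{\beta(x-\mu)},\qquad r=\sqrt{\delta^2+(x-\mu)^2},
\]
where $K_\nu$ is the modified Bessel function. Here $|\beta|<\alpha$, or $|\beta|=\alpha$ and $\lambda<0$. The Student case $\alpha=0$ is understood as a limit. Theorem \ref{theo1} determines the form of the corresponding templates, which are obtained by simulation in \cite{LBDS}.

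\begin{corollary}\label{cor2}
Consider a \textit{Gh} law with $\delta>0$ and finite mean. If $\lambda\ge1$, then $e$ is nonincreasing. If $\lambda<1$, then $e$ is not monotone: it first falls and then rises.
\end{corollary}

\noindent\textbf{Proof}. Suppose that $\beta<\alpha$, and put $\kappa=\alpha-\beta$. As $x\to\infty$,
\[
-\frac{f'(x)}{f(x)}=\alpha\,\frac{x-\mu}r\,\frac{K_{\lambda-3/2}(\alpha r)}{K_{\lambda-1/2}(\alpha r)}-\beta=\kappa+\frac{1-\lambda}x+O(x^{-2}).
\]
Thus $-f'/f$ is eventually larger than $\kappa$ if $\lambda<1$, and eventually smaller if $\lambda\ge1$. For $\lambda=1$, use $K_{-1/2}=K_{1/2}$. Compare the excess over $u$ with exponential laws in the likelihood ratio order. This shows that $e(u)\to1/\kappa$, strictly from below in the first case and strictly from above in the second. Theorem \ref{theo1} then gives the claim. If $\beta=\alpha$, then $\lambda<0$ and $-f'/f\to0$, so $e(u)\to\infty$, and Theorem \ref{theo1} applies again.\hfill$\square$

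\subsection{Graphical tests}
Let $\mathcal M\subset\B$ be any model, for instance the \textit{Gh} family with all its parameters unknown. Reject $\mathcal M$ when none of its members lies in $\mathcal C_{n,\varepsilon}$. By Theorem \ref{theo3}(ii), this test has level at most $\varepsilon$ for every $n$. It has power at least $1-\varepsilon$ against every $F\in\B(L)$ such that
\[
\inf_{G\in\mathcal M}\tv(F,G)>C\varepsilon^{-1/4}r_n(L).
\]

We now turn to the direct comparison of $e_n$ with a template $e_G$. We measure their distance with the weight of Hall and Wellner \cite{HW}:
\[
\Delta_n(G)=\sup_{u<x_G}\bar F_n(u)\,|e_n(u)-e_G(u)| .
\]
For $M\ge1$, let $\mathcal T(M)$ be the set of $G\in\B(M)$ with finite mean such that
\begin{equation}\label{temp}
M^{-1}e^{-M|\xi|}\le|\hat g(\xi)|\le Me^{-|\xi|/M},\qquad\xi\in\R .
\end{equation}
Every \textit{Gh} law with $\delta>0$ and finite mean is in some $\mathcal T(M)$. Indeed $\hat g(\xi)$ is proportional to $e^{i\mu\xi}z^{-\lambda}K_\lambda(\delta z)$, with $z=\sqrt{\alpha^2-(\beta+i\xi)^2}$. So $\log|\hat g(\xi)|\sim-\delta|\xi|$ at infinity, and $\hat g$ has no zero because $G$ is infinitely divisible.

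\begin{theorem}\label{theo5}
Let the sample be drawn from $F\in\B$ with finite variance. With probability at least $1-\varepsilon$, simultaneously for all $M\ge1$ and $G\in\mathcal T(M)$,
\[
\tv(F,G)\le C_M\,\Delta\log^3(e+1/\Delta),\qquad\text{where}\quad\Delta=\Delta_n(G)+2\sqrt{\frac{\Var X}{n\varepsilon}} .
\]
The constant $C_M$ depends only on $M$.
\end{theorem}

The proof is given in \textsc{subsection} \ref{raw}. In particular, a template of $\mathcal T(M)$ which stays in a band $e_n(u)\pm a/(\sqrt n\,\bar F_n(u))$ is within $O(n^{-1/2}\log^3n)$ of the true law. This remains valid when the template has been fitted to the same data.

\subsection{Commentaries}
The pattern found in the Dow Jones plots of \cite{LBDS} is shared by all the \textit{Gh} laws of Corollary \ref{cor2} with $\lambda<1$. It is also shared by many other members of $\B$, such as the symmetric stable laws of index between $1$ and $2$. Evidence for a particular model must therefore come from the size of the discrepancy, as in Theorems \ref{theo3} and \ref{theo5}.

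Returns are often serially dependent. Corollary \ref{cor1} is deterministic, so it still applies. Suppose that the empirical distribution function of a stationary series converges uniformly, at the rate $n^{-1/2}$, to a marginal law in $\B(L)$. Then a member of $\B$ which minimizes the Kolmogorov distance to the data, up to $1/n$, converges in total variation at the rate $n^{-1/2}\log^2n$.

\section{Conclusion}\label{sec6}
The bell shape allows heavy tails and contains the usual models for returns, yet its minimax rate differs from the parametric one only by a factor $\sqrt{\log n}$. Under this assumption, the mean excess plot of the residuals certifies a fitted model in total variation at that rate. We have not optimized the constants, and we give no efficient algorithm for $\hat F_n$. The optimality proved here concerns estimation. We do not claim that the logarithmic factors in the separation rate of the test, or in Theorem \ref{theo5}, are the best possible.

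\section{Appendix}

\subsection{Moment computations}\label{mom}
We prove \eqref{T8}. Let $U_j$ be the quantity between brackets in \eqref{defT}, for $G=F$. For fixed $j$, the increments $S_{l2^j}-S_{(l-1)2^j}$ are independent. Each is a sum of $2^j$ independent centered exponential variables, so its eighth moment is at most $C2^{4j}$. Hence $\E U_j\le C$ and
\[
\Var U_j\le\frac n{2^j}\cdot\frac{C2^{4j}}{n^22^{2j}}=\frac{C2^j}n .
\]
It follows that
\[
\E\,T_n(F)^8=\E\max_jU_j^2\le2\max_j(\E U_j)^2+2\sum_{1\le2^j\le n}\Var U_j\le C.\tag*{$\square$}
\]

\subsection{Proof of the lower bound}\label{lower}
We prove Theorem \ref{theo4}. As in the work of Kim \cite{kim} on normal mixtures, we perturb a mixing density by Fourier methods and apply Assouad's lemma.

\subsubsection{A subfamily of $\B(L)$}
Put $\ell=L/L_0\ge1$ and
\[
p_0(y)=\frac{\exp(-\operatorname{dist}(y,[0,\ell]))}{\ell+2}.
\]
Let $U$ have a density $p\le2p_0$, and let $X=e^UE_0$ with $E_0$ independent of $U$. The law of $X$ is in $\B$, by \eqref{rep}. Given $U_1$ and $U_2$, lack of memory shows that $|X_1-X_2|$ is a mixture of the exponential laws with means $e^{U_1}$ and $e^{U_2}$. So, for $t=\pm1/(2\ell)$,
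\[
\E|X_1-X_2|^t\le2\,\Gamma(1+t)\,\E e^{tU}\le C_0 ,
\]
with $C_0$ absolute. By Jensen's inequality, $\E|X_1-X_2|^{\pm1/L}\le C_0^{2/L_0}\le2$ if $L_0$ is large enough. The law of $X$ is then in $\B(L)$.

We may work with $\log X$, since this does not change total variation distances. Its density is $p*\kappa$, where $\kappa(y)=\exp(y-e^y)$ and $\hat\kappa(\xi)=\Gamma(1+i\xi)$.

\subsubsection{The perturbation}
Fix a nonzero odd real Schwartz function $\phi$ with $\hat\phi$ supported in $[-1,1]$. Put
\[
D=1+\tfrac18\log(n/\ell),\qquad v(y)=e^{-y^2}\phi(Dy).
\]
A change of variable shows that, for a large enough absolute constant $s\ge1$,
\begin{equation}\label{bump}
\|v\|_1\ge\frac cD,\qquad\int_{|y|>s/(2D)}|v|\le\frac{\|v\|_1}4,\qquad\int e^{|y|}v(y)^2dy\le\frac CD .
\end{equation}
The transform $\hat v(z)$ is a constant multiple of $\int\hat\phi(\omega)e^{-(z-D\omega)^2/4}d\omega$. For $z=\xi+i\eta$ with $|\eta|\le1$, this formula and Stirling's formula give
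\[
|\hat v(z)|\le C\exp\big(-(|\xi|-D)_+^2/4\big),\qquad|1/\Gamma(1+iz)|\le Ce^{2|\xi|}.
\]
Let $w$ be the inverse Fourier transform of the entire function $\hat v(z)/\Gamma(1+iz)$. It is real. Moving the line of integration to $\eta=\pm1$ yields $|w(y)|\le Ce^{2D}e^{-|y|}$. Moreover $w*\kappa=v$, and $\int w=\hat v(0)=0$.

\subsubsection{Assouad's lemma}
Let $y_k=ks/D$ for the integers $0\le k\le\ell D/s$. The number $m$ of these points is at least $\ell D/s$. For $\theta\in\{0,1\}^m$, put
\[
p_\theta(y)=p_0(y)+\frac{a}{\ell+2}\sum_k\theta_k\,w(y-y_k),\qquad a=c_0\sqrt{\frac{\ell D}n}.
\]
Since $\sum_ke^{-|y-y_k|}\le CD(\ell+2)p_0(y)$, we have
\[
|p_\theta-p_0|\le Ca\,e^{3D}p_0\le Cc_0\,e^{4D}\sqrt{\ell/n}\;p_0\le Cc_0\,p_0 .
\]
For small $c_0$, each $p_\theta$ is thus a density between $p_0/2$ and $2p_0$, and it defines a member of $\B(L)$. The density of $\log X$ is
\[
q_\theta=p_\theta*\kappa=p_0*\kappa+\frac a{\ell+2}\sum_k\theta_k\,v(\cdot-y_k).
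\]

The open intervals of length $s/D$ centered at the $y_k$ are disjoint. By \eqref{bump}, each of them carries at least three quarters of the $L^1$ norm of the corresponding translate of $v$. Hence
\[
\|q_\theta-q_{\theta'}\|_1\ge\frac{a\|v\|_1}{2(\ell+2)}\sum_k|\theta_k-\theta_k'|\ge\frac{ca}{\ell D}\sum_k|\theta_k-\theta'_k| .
\]
Next, $p_0(y-t)\ge e^{-|t|}p_0(y)$, so $q_\theta(y)\ge cp_0(y)\ge ce^{-|y-y_k|}/(\ell+2)$ for every $k$. If $\theta$ and $\theta'$ differ in one coordinate, \eqref{bump} gives
\[
\int\frac{(q_\theta-q_{\theta'})^2}{q_\theta}\le\frac{Ca^2}{\ell D}=\frac{Cc_0^2}n .
\]
For small $c_0$, the $\chi^2$ divergence between the two $n$-fold products is then at most $1$. By Assouad's lemma \cite[Theorem 2.12]{tsybakov}, every estimator of $\theta$ has maximal expected Hamming error at least $cm$. Given an estimator of the law, take the $\theta$ whose law is nearest to it. The triangle inequality shows that its maximal risk in total variation is at least
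\[
c\,m\,\frac a{\ell D}\ge ca\ge c\,r_n(L).\tag*{$\square$}
\]

\subsection{Proof of the bound for templates}\label{raw}
We prove Theorem \ref{theo5}.

\subsubsection{From the plot to $\pi_F-\pi_G$}
For a continuous law $G$ with finite mean, we have almost everywhere on $(-\infty,x_G)$
\[
\Big(\frac{\pi_n}{\pi_G}\Big)'=\bar F_n\,(e_n-e_G)\Big(\frac1{\pi_G}\Big)'.
\]
At $-\infty$, $\pi_n/\pi_G$ tends to $1$, and the increasing function $1/\pi_G$ tends to $0$. Integration gives $|\pi_n-\pi_G|\le\Delta_n(G)$ on $(-\infty,x_G)$. If $G\in\mathcal T(M)$, then $g$ is analytic by \eqref{temp}, so $x_G=\infty$. If $G=F$, both $\pi_n$ and $\pi_F$ vanish beyond $x_F$. Hence
\[
\|\pi_F-\pi_G\|_\infty\le\Delta_n(F)+\Delta_n(G).
\]
The process
\[
W(u)=\frac1n\sum_{i=1}^n\Big(X_i\I_{[X_i\le u]}+(u+e(u))\I_{[X_i>u]}\Big)-\E X
\]
is a right-continuous martingale. Indeed it is the conditional expectation of $W(\infty)=n^{-1}\sum_iX_i-\E X$ given the variables $\min(X_i,u)$ and $\I_{[X_i>u]}$. Also $\bar F_n(u)(e_n(u)-e(u))=W(\infty)-W(u)$. By the Kolmogorov--Doob inequality, $\Delta_n(F)\le2\sqrt{\Var X/(n\varepsilon)}$ with probability at least $1-\varepsilon$. On this event, $\|\pi_F-\pi_G\|_\infty\le\Delta$ for all the templates $G$.

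The rest of the argument is deterministic, and constants may now depend on $M$. We may assume that $t=\log(1/\Delta)$ is large, since the claim is trivial otherwise.

\subsubsection{A first estimate}
By \eqref{temp}, $g$ is bounded. Comparing $\bar F$ and $\bar G$ with their averages over adjacent intervals of length $h$ gives $\dk(F,G)\le Ch+2\Delta/h$ for all $h>0$. So $\dk(F,G)\le C\sqrt\Delta$. By Corollary \ref{cor1},
\begin{equation}\label{crude}
\|\hat f-\hat g\|_\infty\le2\,\tv(F,G)\le e^{-t/3}.
\end{equation}

\subsubsection{High frequencies}
Write $\hat f=\psi\chi$, where $\psi$ is the characteristic function of the first three terms of \eqref{rep} and $\chi(\xi)=\E(1-iA\xi)^{-1}$. For $|\xi|\ge1$,
\[
\operatorname{Re}\chi(\xi)=\E\frac1{1+A^2\xi^2}\ge\frac1{\xi^2}\,\E\frac1{1+A^2}\ge\frac{|\chi(1)|^2}{\xi^2}\ge\frac{|\hat f(1)|^2}{\xi^2}\ge\frac c{\xi^2}.
\]
Thus $|\hat f|\le|\psi|\le C\xi^2|\hat f|$ for $|\xi|\ge1$. Put $\xi_1=t/(10M)$ and $\xi_2=Mt$. By \eqref{temp} and \eqref{crude}, for large $t$,
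\[
|\psi(\xi_1)|\ge e^{-t/8},\qquad|\psi(\xi_2)|\le e^{-t/4}.
\]
The function
\[
y\mapsto-\log|\psi(e^y)|=\tfrac12\sigma^2e^{2y}+\tfrac12\sum_j\log(1+a_j^2e^{2y})
\]
is convex. Its slope beyond $\log\xi_2$ is therefore at least $c_1t$, where $c_1=1/(8\log(10M^2))$. Hence $|\hat f(\xi)|\le(\xi_2/|\xi|)^{c_1t}$ for $|\xi|\ge\xi_2$. With $\Xi=e^{1/c_1}\xi_2$, this bound and \eqref{temp} give
\begin{equation}\label{high}
\int_{|\xi|>\Xi}\frac{|\hat f(\xi)|+|\hat g(\xi)|}{|\xi|}\,d\xi\le Ce^{-t}=C\Delta .
\end{equation}

\subsubsection{End of the proof}
Fix a Schwartz function $\varphi$ with $0\le\hat\varphi\le1$ and $\hat\varphi=1$ on $[-1,1]$. Put $\varphi_\Xi(x)=\Xi\varphi(\Xi x)$. The function $F-G$ is continuous and integrable, and its Fourier transform has modulus $|\hat f-\hat g|/|\xi|$. By \eqref{high} and Fourier inversion,
\[
\|(F-G)-(F-G)*\varphi_\Xi\|_\infty\le C\Delta .
\]
Since $F-G=(\pi_F-\pi_G)'$, we also have
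\[
\|(F-G)*\varphi_\Xi\|_\infty\le\Delta\,\|\varphi_\Xi'\|_1\le Ct\Delta .
\]
So $\dk(F,G)\le Ct\Delta$. A second application of Corollary \ref{cor1} gives $\tv(F,G)\le Ct^3\Delta$.\hfill$\square$

\end{document}
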